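# A κ^{1/(2B+1)} Law for Multi-Application Allocation in Memory-Constrained Sensor Networks with Small Correlation Zones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shared sensor network divides its nodes among applications, each of which wants to reduce the variance of its own estimates. Xu, Saifullah, Chen, Lu and Bhattacharya gave a constant approximation bound for this problem when variance reduction is submodular. For general Gaussian kernels it is not, and we determine what this costs under memory constraints. Suppose that each node can host $B$ applications and each kernel has condition number at most $\kappa$. (1) We round the configuration linear program at a loss of at most $22\kappa^{1/(2B+1)}$. The program can be solved in polynomial time when each application's readings split into independent zones of logarithmic size. (2) We construct instances with integrality gap $\Omega(\kappa^{1/(2B+1)})$. (3) We prove hardness of approximation of the same order unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for zones of at most $\sqrt\kappa$ nodes. All hidden constants are absolute. For logarithmic zones, the optimal loss with one application per node is therefore of order $\kappa^{1/3}$, and $\Theta(\log\kappa)$ applications per node are necessary and sufficient for a constant loss.

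**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Shared Sensor Network, Variance Reduction, Hardness of Approximation

## 1. INTRODUCTION

One sensor deployment can serve climate control, lighting and structural monitoring at once. Each node has memory for only a few programs, so the base station must decide which applications run where. Xu et al. [18] measure an application's Quality of Monitoring (QoM) by its *variance reduction*, the part of the total variance of the field that its nodes explain. They seek the allocation with the largest total QoM under memory and bandwidth constraints.

Their $(1/3-\eta)$ approximation bound relies on submodularity, which they test on laboratory data. Variance reduction is not submodular in general. A reading may be worth little until a second node measures the disturbance that corrupts it. Losing that second node to another application then destroys most of the value of the first.

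This paper asks how much such complementarity can cost when applications compete for nodes. Two quantities limit it. The condition number $\kappa$ of the kernel limits how completely a disturbance can be cancelled. The number $B$ of applications that fit on a node limits how often a needed node is unavailable. We show that they combine into the single quantity
$$G=\kappa^{1/(2B+1)}.$$
For allocation under memory constraints, our results are as follows.

1) Every solution of the configuration linear program can be rounded at a loss of at most $22G$ (Theorem 2). This gives an algorithm whose time is exponential only in the size of the largest *zone*, a connected set of correlated nodes. The bound extends to bandwidth constraints with an additional factor.

2) The worst-case integrality gap of that program is $\Omega(G)$ (Theorem 3).

3) For every fixed $\kappa$ and $B$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time algorithm loses a factor $\Omega(G)$, even when zones have at most $\sqrt\kappa$ nodes (Theorem 4).

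Under this complexity assumption, no polynomial-time algorithm extends the constant bound of [18] to all Gaussian kernels. For zones of logarithmic size, the best possible loss has order $\kappa^{1/3}$ when $B=1$, order $\kappa^{1/5}$ when $B=2$, and so on. It stays bounded as $\kappa$ grows exactly when $B=\Omega(\log\kappa)$. In our hard instances each application alone is easy to optimize, so the difficulty comes from sharing.

## 2. RELATED WORK

### 2.1 Resource Allocation

UMADE [4] deploys applications according to QoM, and Mainland et al. [16] allocate sensor resources through prices. The formulation studied here is due to Xu et al. [18]. Their algorithm enumerates heavy elements and rounds a fractional solution on the others. Its running time bound is polynomial only for a fixed number of constraints, whereas our algorithm allows any number.

### 2.2 Submodular Optimization

Das and Kempe [7] trace the failure of submodularity in regression to suppressor variables, and our kernels use this mechanism. Friedland and Gaubert [10] give a sign condition on the inverse kernel that implies submodularity. Colbrook [6] and Jain et al. [12] study the limits of such conditions.

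Earlier guarantees also depend on conditioning. The submodularity ratio of variance reduction is at least $1/\kappa$. This gives a loss of $O(\kappa)$ under a cardinality constraint [8] and $O(\kappa^2)$ under a matroid constraint [5]. Altschuler et al. [1] bound the loss from splitting a set of columns in two by a multiple of a condition number, which is the closest statement we know to our Theorem 1. These results need no restriction on zones, but they do not improve with $B$. The lower bound of Harshaw et al. [11] concerns general weakly submodular functions given by an oracle.

### 2.3 Packing Problems

Bansal et al. [3] obtain an $O(k^{1/B})$ approximation and a matching integrality gap for packing programs with column sparsity $k$ and width $B$. We use their sample-and-alter scheme, and each layer of our gap example is the standard set system that has one element for every $B+1$ sets.

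Lee, Svensson and Thiery [15] prove $\Omega(k)$ hardness for $k$-set packing, and the constant has since been sharpened [19]. We use their gadget of lines over a finite field, together with the random sparsification of [13, 14].

These packing results treat a set as worthless once it loses an element. With bounded $\kappa$, variance reduction behaves differently. Our contributions are a bound on the value lost by deleting nodes and a layered kernel that shows the resulting exponent to be optimal.

## 3. PROBLEM FORMULATION

Let $V$ be a set of $n$ nodes. Application $t\in\{1,\dots,p\}$ has a weight $w_t>0$ and a positive definite kernel of condition number at most $\kappa$. The kernel $K$ is the covariance matrix of a centered Gaussian vector $(X_j)_{j\in V}$. The variance reduction of $A\subseteq V$ is
$$Q(A)=\operatorname{tr}\big(K_{VA}K_{AA}^{-1}K_{AV}\big)=\sum_{j\in V}\operatorname{Var}\big(\mathbb E[X_j\mid X_A]\big).\tag{1}$$
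This is equation (3) of [18]. We put $\tau(A)=\operatorname{tr}K_{AA}$, and write $Q_t$ and $\tau_t$ for application $t$.

The memory and bandwidth constraints of [18] are knapsack constraints. With capacities normalized to 1 and coefficients $o_i(t,j)\ge0$, the problem is
$$(P_1):\qquad\text{maximize }\sum_t w_tQ_t(A_t)\quad\text{subject to }\sum_t\sum_{j\in A_t}o_i(t,j)\le1\ \text{ for every resource }i.$$
Its optimum is **Opt**. An $\alpha$-approximation algorithm returns a feasible allocation of expected value at least $\mathbf{Opt}/\alpha$.

DEFINITION 1. *The **zones** of an application are the connected components of the graph that joins $j$ and $j'$ when $K_{jj'}\ne0$. A **task** is an application together with one of its zones. A **configuration** of a task is a subset of the zone that is feasible when nothing else is allocated.*

Each $Q_t$ is additive over zones. We write $s$ for the largest zone size. Let $\Delta\ge1$ bound the number of resources used by any pair $(t,j)$.

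DEFINITION 2. *An instance has **width** $B$, a positive integer, if every configuration uses at most $1/B$ of each resource. In a **$B$-slot instance**, all weights are 1 and the only constraints are that each node hosts at most $B$ applications.*

Every instance has width 1. A $B$-slot instance has width $B$ and $\Delta=1$.

For a task $u$, let $w_u,Q_u,\tau_u$ be those of its application, and let $o_i(u,S)$ be the load of configuration $S$ on resource $i$. The *configuration linear program* is
$$\mathbf{LP}=\max\Big\{\sum_{u,S}x_{u,S}\,w_uQ_u(S):\ x\ge0,\ \ \sum_Sx_{u,S}\le1\ \ \forall u,\ \ \sum_{u,S}x_{u,S}\,o_i(u,S)\le1\ \ \forall i\Big\}.\tag{2}$$
A feasible allocation gives each task one configuration, so $\mathbf{LP}\ge\mathbf{Opt}$. The program has at most $pn2^s$ variables.

## 4. THEORETICAL PROPERTIES

Rounding will take some nodes away from an application. The next theorem shows that this can do serious damage only if the readings have large total variance $\tau$. In that case the nodes are also valuable individually.

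THEOREM 1. *Let $K$ be positive definite with condition number at most $\kappa$, and let $A\subseteq V$. There are charges $\gamma_j\ge0$ with $\sum_{j\in A}\gamma_j\le\sqrt{\kappa\,\tau(A)\,Q(A)}$ such that, for every $J\subseteq A$,*
$$Q(A\setminus J)\ \ge\ \max\Big\{\tau(A\setminus J),\ \ Q(A)-\sum_{j\in J}\gamma_j\Big\}.$$

PROOF. Let $R=K^{1/2}$ have columns $\rho_j$, so that $\|\rho_j\|^2=K_{jj}$. Let $P_S$ be the orthogonal projection onto the span of $\{\rho_j:j\in S\}$. Then
$$Q(S)=\operatorname{tr}(RP_SR)=\sum_{j\in V}\|P_S\rho_j\|^2\ge\tau(S),$$
which is the first bound.

Let $W=K_{AA}^{-1}K_{AV}$ have rows $W_j$, and let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $K$. We have
$$P_AR=\sum_{j\in A}\rho_jW_j,\qquad Q(A)=\operatorname{tr}(W^TK_{AA}W)\ge\lambda_{\min}\sum_{j\in A}\|W_j\|^2.$$
Set $\gamma_j=\sqrt{\lambda_{\max}}\,\|\rho_j\|\,\|W_j\|$. The Cauchy–Schwarz inequality gives the stated bound on $\sum_j\gamma_j$.

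The matrix $P=P_A-P_{A\setminus J}$ is an orthogonal projection. It satisfies $PP_A=P$ and annihilates $\rho_j$ for $j\in A\setminus J$. Hence $PR=\sum_{j\in J}P\rho_jW_j$, and
$$Q(A)-Q(A\setminus J)=\operatorname{tr}(RPR)=\sum_{j\in J}W_jRP\rho_j\le\sum_{j\in J}\gamma_j.\qquad\square$$

The charges do not depend on $J$, so the theorem applies to random deletions with arbitrary correlations.

## 5. OPTIMIZATION ALGORITHM

### 5.1 Basic definitions

The algorithm takes an instance of width $B$ and a sampling rate $q\le1$.

**Step 1.** Compute an optimal solution $x$ of (2).

**Step 2.** Each task $u$ independently draws configuration $S$ with probability $qx_{u,S}$. With the remaining probability it draws nothing.

**Step 3.** For each resource $i$, consider the loads drawn in Step 2. *Evict* a task of positive load if the loads at least as large as its own, including its own, sum to more than 1. The evicted task loses every node $j$ with $o_i(t,j)>0$, where $t$ is its application.

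The output is feasible. For each resource, the smallest positive load that was not evicted passed the test, and its test includes every other surviving load.

### 5.2 The probability of eviction

LEMMA 1. *Conditioned on its own draw, a task is evicted from a given resource with probability at most $(2eq)^B$.*

PROOF. Multiply all loads by $B$. Let $\eta\in(0,1]$ be the load of the given task, and let $y_1,y_2,\ldots\in[0,1]$ be the other loads. These are independent, and their sum $\sigma$ has mean at most $qB$. Let $H_k$ be their $k$th elementary symmetric polynomial. By independence,
$$\mathbb E H_B\le(qB)^B/B!\le(eq)^B.$$
By Markov's inequality, it suffices to show that eviction forces $H_B\ge2^{-B}$.

Eviction means that the other loads of size at least $\eta$ sum to more than $B-\eta\ge B-1$. There are thus at least $B$ of them, which proves the claim if $\eta\ge1/2$.

If $\eta<1/2$, then $\sigma>B-1/2$. Since all loads are at most 1, we have $kH_k\ge(\sigma-k+1)H_{k-1}$. Therefore $H_B\ge\prod_{k=1}^B(k-\frac12)/k\ge2^{-B}$. $\square$

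### 5.3 The approximation bound

THEOREM 2. *For every instance of $P_1$ with width $B$ and condition numbers at most $\kappa$, a feasible allocation of expected value at least*
$$\frac{\mathbf{LP}}{4e\,(2\Delta)^{1/B}\,\kappa^{1/(2B+1)}}$$
*can be found in time polynomial in $2^s$ and the input size. For $B$-slot instances the denominator is less than $22\kappa^{1/(2B+1)}$.*

PROOF. Let $Z=\sum x_{u,S}w_uQ_u(S)$ and $T=\sum x_{u,S}w_u\tau_u(S)$. For $0<\delta<1$, take $q=(\delta/\Delta)^{1/B}/(2e)$. By Lemma 1 and a union bound, each node of a drawn configuration is lost with conditional probability at most $\delta$. Apply Theorem 1 to every configuration and sum, using Cauchy–Schwarz on the charges. The expected value of the output is at least
$$q\cdot\max\big\{(1-\delta)T,\ \ Z-\delta\sqrt{\kappa TZ}\big\}.\tag{3}$$

If $T\ge Z/G$, take $\delta=1/2$. The first term of (3) gives $Z/(4e(2\Delta)^{1/B}G)$.

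If $T<Z/G$, then $\sqrt{\kappa TZ}\le G^BZ$, because $\kappa=G^{2B+1}$. Take $\delta=G^{-B}/2$. The second term of (3) gives $qZ/2=Z/(4e(2\Delta)^{1/B}G)$. $\square$

The rounding works for any feasible $x$ and any zone size. The zone size matters only for the cost of Step 1.

Large width gives a nearly optimal allocation. Let $0<\epsilon\le1/2$ and $B\ge8\epsilon^{-2}\ln(\Delta\sqrt\kappa/\epsilon)$, and take $q=1-\epsilon$. Eviction requires $\sigma>B-1\ge(1-\epsilon/2)B$, which has probability at most $e^{-\epsilon^2B/8}$ by the Chernoff bound. Thus (3) holds with $\delta=\epsilon/\sqrt\kappa$. Since $T\le Z$, the expected value is at least $(1-\epsilon)^2\,\mathbf{LP}$.

## 6. LOWER BOUNDS

In both lower bounds, an application reads a signal at a *hub* node. The reading is corrupted by disturbances, each of which is measured by a *reference* node. Making every disturbance large would inflate $\kappa$ and miss the optimal exponent. We instead arrange the references in layers, with fewer and larger disturbances in the higher layers.

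### 6.1 Layered kernels

Fix an integer $h\ge1$ and let $d=16^h$. Fix a perfect square $r\ge d$ and a number $Y\ge Bd$, and put $\Lambda=dr^2$.

DEFINITION 3. *A **layered system** consists of disjoint sets $U_0,\dots,U_h$ and subsets $S_1,\dots,S_p$ of their union $U$ such that:*

*(L1) Each $S_t$ has exactly one node in $U_h$, its hub. For $\ell<h$ it has at most $r/8^\ell$ nodes in $U_\ell$, its references.*

*(L2) $B|U_h|\le Y$, and $B|U_\ell|\le Yr/8^\ell$ for $\ell<h$.*

*For $C\ge1$, the system is **$C$-congested** if in addition:*

*(L3) For each $\ell<h$, every subfamily that covers no node of $U_\ell$ more than $B$ times has at most $C\,16^\ell Y/d$ members.*

The bound in (L3) holds automatically for $\ell=h$, by (L1) and (L2).

LEMMA 2. *A layered system can be converted in polynomial time into a $B$-slot instance with integer kernels, condition numbers at most $16\Lambda$, and zones of at most $2r$ nodes, such that:*

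*(a) each $S_t$ lies in one zone of application $t$, and $Q_t(S_t)\ge\Lambda/2$;*

*(b) if the system is $C$-congested, then $\mathbf{Opt}\le60\,C\Lambda Y/d$.*

PROOF. The nodes are $U$ and one common *target* node $0$. Write $\ell(j)$ for the layer of $j$. For application $t$, take independent standard normal variables $z,\xi,g_j$ and define
$$X_0=\sqrt\Lambda\,z,\qquad X_j=2^{\ell(j)}\sqrt r\,g_j\ \text{ for each reference }j\in S_t,\qquad X_{\rm hub}=z+\xi+\sum_{\text{references }j}5^{\ell(j)}g_j.$$
At every other node set $X_j=g_j$. The covariances are integers. The only nontrivial zone is $S_t\cup\{0\}$, of size at most $2+8r/7\le2r$. The rest of the proof has three parts.

**Part 1: the condition number.** We use the estimates
$$\sum_{\ell<h}\frac r{8^\ell}\,4^\ell r\le2r^2,\qquad\sum_{\ell<h}\frac r{8^\ell}\,25^\ell\le4^hr\le r^2,\qquad\sum_{\ell<h}\frac r{8^\ell}\cdot\frac{25^\ell}{4^\ell r}<5.\tag{4}$$
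By (L1) and the first two, $\tau_t(S_t)\le3r^2+2\le4r^2$. Bounding the norm of each zone's block by its trace gives $\lambda_{\max}\le\Lambda+4r^2\le2\Lambda$.

For a vector $x$ of readings, $x^TK^{-1}x$ is the sum of squares of the values $z,\xi,g_j$ that produce it. The terms other than $\xi^2$ total at most $\|x\|^2$. Moreover,
$$\xi=x_{\rm hub}-\frac{x_0}{\sqrt\Lambda}-\sum_{\text{references }j}\frac{5^{\ell(j)}}{2^{\ell(j)}\sqrt r}\,x_j,$$
so $\xi^2\le7\|x\|^2$ by the third estimate. Thus $\lambda_{\min}\ge1/8$, and the condition number is at most $16\Lambda$.

**Part 2: variance explained at the target.** Let $F_t(A)$ be the term $j=0$ of (1). It equals $\Lambda$ if $0\in A$, and it vanishes if $A$ contains neither the target nor the hub of $t$. Otherwise, subtracting the observed disturbances from the hub reading gives
$$F_t(A)=\frac{\Lambda}{2+\sum_{j\in S_t\setminus A}25^{\ell(j)}}.\tag{5}$$
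This proves (a).

For (b), fix a feasible allocation. At most $B\le Y/d$ applications hold the target, and their terms $F_t$ total at most $\Lambda Y/d$.

For every other application that holds its hub, define its *level* as the least $\ell$ such that $A_t$ contains $S_t\cap(U_\ell\cup\dots\cup U_h)$. The sets $S_t$ of level $\ell$ cover no node of $U_\ell$ more than $B$ times, so there are at most $C16^\ell Y/d$ of them. If $\ell\ge1$, each of these applications misses a reference in layer $\ell-1$, and (5) gives $F_t\le\Lambda/25^{\ell-1}$. Summing over levels gives at most
$$\frac{C\Lambda Y}{d}\Big(1+\sum_{\ell\ge1}\frac{16^\ell}{25^{\ell-1}}\Big)<\frac{46\,C\Lambda Y}d.$$

**Part 3: variance explained elsewhere.** The remaining terms of (1) are of three kinds.

- A node outside $S_t\cup\{0\}$ contributes 1 to $Q_t$ if it is in $A_t$, and 0 otherwise. By (L2), these terms total at most $B|U|\le Yr^2$.
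- At most $Y+B\le2Y$ applications hold their hub or the target. For each of them, the nodes of $S_t$ contribute at most $\tau_t(S_t)\le4r^2$. These terms total at most $8Yr^2$.
- For any other application, each reference that it holds in layer $\ell$ explains $4^\ell r$ at that reference and $25^\ell$ at the hub. These amounts add, since the references are independent. By (L2) and (4), they total at most $\sum_{\ell<h}B|U_\ell|(4^\ell r+25^\ell)\le3Yr^2$.

Since $Yr^2=\Lambda Y/d$, the allocation has value at most $(1+46C+12)\Lambda Y/d\le60C\Lambda Y/d$. $\square$

Whenever $16\Lambda\le\kappa$, the zones in Lemma 2 have at most $2r\le\sqrt\kappa$ nodes.

### 6.2 The integrality gap

THEOREM 3. *There is an absolute constant $c>0$ such that, for all $B\ge1$ and $\kappa\ge1$, some $B$-slot instance with condition numbers at most $\kappa$ and zones of at most $\sqrt\kappa$ nodes satisfies $\mathbf{LP}\ge c\,\kappa^{1/(2B+1)}\,\mathbf{Opt}$.*

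PROOF. If $G<256$, identity kernels suffice for $c\le1/256$. Otherwise let $d$ be the largest power of 16 with $16d\le G$, so that $d\ge16$ and $d>G/256$. Set $p=Y=Bd$ and $r=(4d)^B$.

Create $d$ hubs and give each to $B$ applications. For each $\ell<h$, split the applications into $16^\ell$ groups of size $Bd/16^\ell$. For every $B+1$ applications in a common group, create a node of $U_\ell$ that belongs to exactly their sets. Then
$$|S_t\cap U_\ell|=\binom{Bd/16^\ell-1}{B}\le(ed/16^\ell)^B\le r/8^\ell,$$
which is (L1). Counting incidences gives $(B+1)|U_\ell|\le Yr/8^\ell$, so (L2) holds. A subfamily as in (L3) has at most $B=Y/d$ members in each group, so the system is 1-congested.

Apply Lemma 2. The condition numbers are at most $16d(4d)^{2B}\le(16d)^{2B+1}\le\kappa$. Every node lies in at most $B+1\le2B$ sets, so giving each $S_t$ weight $1/2$ is feasible in (2). Hence $\mathbf{LP}\ge\Lambda Y/4$, while $\mathbf{Opt}\le60\Lambda Y/d$. The ratio is at least $d/240$. $\square$

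By linear programming duality, **LP** is the best upper bound that can be certified by pricing resources and letting each task optimize separately. Theorem 3 therefore also limits such price certificates.

### 6.3 Hardness of approximation

A *labeling instance* is a bipartite multigraph with a set of allowed label pairs on each edge. We use the PCP theorem [2] and parallel repetition [17], applied to the regular clause–variable game of [9], in the following form.

*There is an absolute integer $c_0\ge1$ such that, for each fixed integer $D\ge2$, SAT reduces in polynomial time to biregular labeling instances with at most $D^{c_0}$ labels. For a satisfiable formula, some labeling satisfies every edge. For an unsatisfiable formula, no labeling satisfies more than a fraction $D^{-4}$ of the edges.*

An assignment of label *lists* to the vertices satisfies an edge if its two lists contain an allowed pair. The following lemma is a list version of the sparsification in [13, 14, 15].

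LEMMA 3. *For each fixed integer $D\ge16$, a randomized polynomial-time reduction maps a formula to a labeling instance with $N$ vertices, degrees at most $D$, and at most $D^{c_0}$ labels. With probability at least $0.98$, the instance has at least $ND/16$ edges and the following hold.*

*(a) If the formula is satisfiable, some labeling satisfies every edge.*

*(b) Otherwise, for every integer $1\le L\le D$, lists of size at most $L$ satisfy at most $(c_0+1)LN$ edges.*

PROOF. Start with the instance above. Replace each vertex by as many copies as the opposite side has vertices, and replace each edge by all edges between the corresponding copies. The new graph is regular. Satisfiability is preserved, and choosing a random copy of each vertex shows that the bound $D^{-4}$ is preserved too. Let $N\ge2$ be the new number of vertices.

Sample $\lceil ND/8\rceil\le ND/4$ edges independently and uniformly. Delete all samples that meet a vertex of degree greater than $D$. Property (a) is immediate.

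A binomial variable of mean $\mu$ reaches $k$ with probability at most $(e\mu/k)^k$. At either end of a given sample, the other samples have expected count at most $D/4$. The sample is thus deleted with probability at most $2(e/4)^D<0.005$. By Markov's inequality, at least half of the samples remain with probability at least $0.99$.

For (b), we may assume that the lists are nonempty. Choosing a random label from each list shows that fixed lists satisfy at most a fraction $L^2D^{-4}\le D^{-2}$ of the edges before sampling. The number of satisfied samples therefore has mean at most $N/(4D)$. It reaches $(c_0+1)LN$ with probability at most $D^{-(c_0+1)LN}$. There are at most $D^{c_0LN}$ list assignments, so (b) fails with probability at most $\sum_{L\ge1}D^{-LN}<0.01$. $\square$

THEOREM 4. *There is an absolute constant $c>0$ with the following property. Fix $B$ and $\kappa$ with $c\,\kappa^{1/(2B+1)}\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no randomized polynomial-time $c\,\kappa^{1/(2B+1)}$-approximation algorithm for $B$-slot instances with condition numbers at most $\kappa$ and zones of at most $\sqrt\kappa$ nodes.*

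PROOF. Fix a perfect square $c_1\ge44c_0$. Let $d=16^h$ be the largest power of 16 with $c_1d\le G$, so that $d>G/(16c_1)$. For small enough $c$, the hypothesis ensures $h\ge1$. Apply Lemma 3 with $D=Bd$ and assume that its conclusions hold. Set $Y=2ND$ and $r=(c_1d)^B$.

**Part 1: the construction.** Create one application for each edge and each label pair allowed on it. Split the edges into as few batches of size at most $B$ as possible. Each batch has one hub, shared by all applications of its edges.

To build layer $\ell<h$, put $D_\ell=D/16^\ell\ge16B$. Take a finite field $\mathbb F$ whose order $f$ is a power of two with $D_\ell\le f<2D_\ell$. Let $k=c_0(\ell+1)$. Since $f^{\ell+1}\ge16^\ell D_\ell=D$, the labels can be encoded as distinct vectors in $\mathbb F^k$.

At each vertex $v$, split the incident edges into $16^\ell$ *groups* of size at most $D_\ell$. Within a group, give the edges distinct *indices* in $\mathbb F$. An application belongs to the two groups that contain its edge.

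Consider a group at $v$. If an application's edge has index $b$ in this group and the application gives $v$ the label $(a_1,\dots,a_k)$, its *footprint* is
$$\{(i,\,x,\,a_ix+b):1\le i\le k,\ x\in\mathbb F\}\ \subseteq\ [k]\times\mathbb F^2.$$
Lines with different slopes meet, as do lines with the same intercept, while distinct parallel lines do not. Hence:

$(*)$ Two distinct applications of a group have disjoint footprints exactly when they have different edges and give $v$ the same label.

The group contributes to $U_\ell$ a separate node $(\pi,I)$ for every point $\pi\in[k]\times\mathbb F^2$ and every $I\subseteq\mathbb F$ with $|I|=B-1$. For an application $t$ of the group, this node belongs to $S_t$ if $\pi$ is in the footprint of $t$ or the index of its edge is in $I$.

**Part 2: the system is layered.** A group has $M=kf^2\binom f{B-1}$ nodes. Each of its applications uses at most a fraction $1/f+(B-1)/f=B/f$ of them. Using $B^2\le4^B$, $f<2Bd/16^\ell$ and $k\le c_02^\ell$, we obtain
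$$\frac{BM}f\le\frac{kB^2f^B}{B!}\le k\Big(\frac{4ef}B\Big)^B\le c_02^\ell\,\frac{(22d)^B}{16^\ell}\le\frac r{2\cdot8^\ell}.$$
Each application belongs to two groups, so (L1) holds. For (L2), we have $B|U_h|\le ND/2+B\le Y$ and
$$B|U_\ell|=16^\ell Nf\cdot\frac{BM}f\le\frac{Yr}{8^\ell}.$$
Apply Lemma 2. The resulting instance has polynomial size, and its condition numbers are at most $16d(c_1d)^{2B}\le(c_1d)^{2B+1}\le\kappa$.

**Part 3: satisfiable formulas.** Fix a satisfying labeling. For each edge, select the application $t$ that agrees with this labeling and allocate it $S_t$. Each hub is used at most $B$ times. A node $(\pi,I)$ is used by at most $B-1$ selected applications whose index is in $I$. By $(*)$, at most one selected footprint in its group contains $\pi$. The allocation is therefore feasible, and
$$\mathbf{Opt}\ge\frac{ND}{16}\cdot\frac\Lambda2=\frac{\Lambda Y}{64}.$$

**Part 4: unsatisfiable formulas.** We verify (L3). Take a subfamily that covers no node of $U_\ell$ more than $B$ times. Call a group of layer $\ell$ *large* if it contains more than $B$ members of the subfamily.

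In a large group, the members' footprints are pairwise disjoint. Indeed, suppose that two of them share a point $\pi$. Choose $B-1$ further members and a set $I$ of size $B-1$ containing their indices. Then $(\pi,I)$ is covered $B+1$ times, a contradiction.

By $(*)$, the members of a large group at $v$ have distinct edges and give $v$ a common label. Put this label on the list of $v$. Every list then has size at most $16^\ell\le D$.

The members whose two groups are both large have distinct edges, all satisfied by these lists. By Lemma 3, there are at most $(c_0+1)16^\ell N$ of them. The groups that are not large contain at most $B16^\ell N$ members in total. Since $Y/d=2NB$, the system is $C$-congested with $C=c_0+2$. Lemma 2 gives
$$\mathbf{Opt}\le60\,C\Lambda Y/d.$$

The bounds in Parts 3 and 4 differ by a factor $d/(3840C)$, which exceeds $2cG$ for a small enough absolute constant $c$. A $cG$-approximation algorithm returns value at least $\mathbf{Opt}/(2cG)$ with probability at least $1/(2cG)$. Repeating it a constant number of times and evaluating (1) would decide SAT with bounded error. $\square$

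## 7. CONCLUSION

For $B$-slot instances with condition numbers at most $\kappa$, the configuration linear program has worst-case integrality gap $\Theta(\kappa^{1/(2B+1)})$. For zones of logarithmic size, this is also the best polynomial-time approximation factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In that setting, a constant guarantee like that of [18] holds without submodularity exactly when nodes have room for $\Omega(\log\kappa)$ applications.

Our lower bounds apply to the full problem $P_1$, but we do not claim that they are tight there. We have not determined the polynomial-time threshold for unrestricted zones, or the best dependence on $\Delta$ under bandwidth constraints.

## 8. REFERENCES

[1] J. Altschuler, A. Bhaskara, G. Fu, V. Mirrokni, A. Rostamizadeh, and M. Zadimoghaddam. Greedy column subset selection: New bounds and distributed algorithms. In *ICML'16*.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

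[3] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 8, 2012.

[4] S. Bhattacharya, A. Saifullah, C. Lu, and G.-C. Roman. Multi-application deployment in shared sensor networks based on quality of monitoring. In *RTAS'10*.

[5] L. Chen, M. Feldman, and A. Karbasi. Weakly submodular maximization beyond cardinality constraints: Does randomization help greedy? In *ICML'18*.

[6] M. Colbrook. Nyström error beyond M-matrices: A minimal diagonally dominant obstruction. arXiv:2607.19282, 2026.

[7] A. Das and D. Kempe. Algorithms for subset selection in linear regression. In *STOC'08*.

[8] A. Das and D. Kempe. Approximate submodularity and its applications: Subset selection, sparse approximation and dictionary selection. *JMLR*, 19(3), 2018.

[9] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

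[10] S. Friedland and S. Gaubert. Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications. *Linear Algebra Appl.*, 438(10), 2013.

[11] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML'19*.

[12] S. Jain, A. Seth, and Y. Tomar. Signed precision graphs and diminishing returns of Gaussian measurements. arXiv:2612.10331, 2026.

[13] B. Laekhanukit. Parameters of two-prover-one-round game and the hardness of connectivity problems. In *SODA'14*.

[14] E. Lee and P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on k-claw-free graphs. In *ITCS'24*.

[15] E. Lee, O. Svensson, and T. Thiery. Asymptotically optimal hardness for k-set packing and k-matroid intersection. arXiv:2409.17831, 2024.

[16] G. Mainland, D. Parkes, and M. Welsh. Decentralized, adaptive resource allocation for sensor networks. In *NSDI'05*.

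[17] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[18] Y. Xu, A. Saifullah, Y. Chen, C. Lu, and S. Bhattacharya. Near optimal multi-application allocation in shared sensor networks. In *MobiHoc'10*.

[19] Settling the approximability of k-set packing, k-dimensional matching, and k-matroid intersection. arXiv:2612.07662, 2026.
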